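# Softmax Policy Gradient Methods Take Exponential Time on Random MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The softmax policy gradient (PG) method is known to need exponentially many iterations on one finely tuned family of Markov decision processes (MDPs). We show that exponential slowness is typical when the number $K$ of actions is large. Fix the number of states and any discount factor in $(0,1)$, and run PG with exact gradients from the uniform policy. On an episodic MDP with i.i.d. Gaussian rewards and uniformly random transitions, reaching a small constant accuracy takes
$$\exp\big(\Theta(K/\log K)\big)\ \text{iterations}$$
with probability arbitrarily close to one. On every nondegenerate smooth episodic control problem discretized by $K$ random actions, the error after $t$ iterations is of order $t^{-2/K}$ up to time $K^{\Omega(K)}$, with probability tending to one. One non-terminal state suffices for both results. The proofs show that the policy becomes greedy for an average of past value functions, and that this average is refreshed on a clock growing only like $t^{1/K}$.

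## 1 Introduction

Gradient ascent on the logits of a softmax policy is the basic policy optimization method of reinforcement learning. On tabular MDPs it converges to a global optimum (Agarwal et al., 2021). The rate is $O(1/t)$, with a constant that depends on the trajectory (Mei et al., 2020a). Li, Wei, Chi and Chen (2023) showed that this constant can be enormous: on an MDP with three actions, constant accuracy requires $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations.

Their MDP is engineered against the algorithm. It is a long chain with many auxiliary states, and its rewards satisfy exact identities that make two suboptimal actions nearly tie at every link. Such an example says little about the instances one is likely to meet. The simplex method, for comparison, is exponential in the worst case and polynomial on random or perturbed inputs (Borgwardt, 1987; Spielman and Teng, 2004). This leaves a basic question open:

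> *Is softmax PG slow only on adversarial MDPs, or also on typical ones?*

### 1.1 Main results

The answer can be summarized as follows.

> *On random MDPs, the running time of softmax PG is exponential in the number of actions, up to a logarithm in the exponent. This holds for every discount factor.*

We consider $n\ge1$ states with $K$ actions each, and a terminal state of value zero. We fix $n$, the discount factor $\gamma\in(0,1)$, and an initial distribution that is positive on the $n$ states, and we let $K$ grow. PG starts from the uniform policy and uses exact gradients. Its stepsizes lie in an arbitrary fixed interval $[\eta_-,\eta_+]\subset(0,\infty)$. Write
$$\Delta_t=\|V^\star-V^{(t)}\|_\infty,\qquad T(\varepsilon)=\min\{t:\Delta_t\le\varepsilon\}.$$

In the first model all entries of the MDP are drawn independently. Rewards are scaled so that the largest is about $1$.

**Theorem 1 (Gaussian MDPs).** *Let the rewards $r(s,a)$ be i.i.d. $\mathcal N(0,\frac1{2\log K})$. Let the transition distributions be i.i.d. and independent of the rewards.*

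*(a) Suppose each transition distribution is uniform on the simplex over all $n+1$ states. For every $\delta>0$ there is $\varepsilon_0>0$, and for every $\varepsilon\in(0,\varepsilon_0]$ there is $C$, such that for all large $K$,*
$$\mathbb P\Big(e^{K/\log K}<T(\varepsilon)\le e^{CK/\log K}\Big)\ge1-\delta .$$

*(b) Suppose $n\ge2$ and each transition distribution is uniform on the simplex over the $n$ non-terminal states. There is $c>0$ such that for all large $K$,*
$$\mathbb P\big(T(1/\log K)>e^{K/\log K}\big)\ge c .$$

In the second model the control problem is fixed and only its discretization is random. Here we determine the whole learning curve up to constants.

**Theorem 2 (Smooth control problems).** *Take any control problem with action set $[0,1]^m$ that satisfies assumptions (A1)–(A3) of Section 3. Keep $K$ independent uniformly random actions in each state. There are $c,C>0$ such that, with probability $1-o(1)$,*
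$$c\,t^{-2/K}\le\Delta_t\le C\,t^{-2/K}\qquad\text{for all }1\le t\le K^{K/(10m)} .$$
*In particular, $(c/\varepsilon)^{K/2}\le T(\varepsilon)\le\lceil(C/\varepsilon)^{K/2}\rceil$ for each fixed $\varepsilon<c$.*

**Remark 1 (A one-state example).** Suppose action $x\in[0,1]$ pays $1-x^2$ and lets the episode continue with probability $x$. Theorem 2 applies to this problem for every $\gamma\in(0,1)$.

**Remark 2 (Accuracy).** Without a terminal state, maximizing the immediate reward is already $O(1/\log K)$-optimal in probability. The accuracy in Theorem 1(b) is therefore the scale at which planning starts to matter. In all statements, averaging the error over the $n$ states changes it by at most a factor $n$.

**Remark 3 (Stepsizes).** The events used in the proofs depend on the MDP alone. The conclusions hold simultaneously for all stepsize sequences in $[\eta_-,\eta_+]$, including adaptive ones.

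| algorithm | instances | iterations | reference |
|---|---|---|---|
| softmax PG | all | $O(1/\varepsilon)$, trajectory-dependent constant | Mei et al. (2020a) |
| natural PG | all | $O\big(1/((1-\gamma)^2\varepsilon)\big)$ | Agarwal et al. (2021) |
| softmax PG | a tuned chain | at least $\lvert\mathcal S\rvert^{2^{\Omega(1/(1-\gamma))}}$ | Li et al. (2023) |
| softmax PG | Gaussian | $\exp(\Theta(K/\log K))$ | Theorem 1(a) |
| softmax PG | smooth control | $(\Theta(1)/\varepsilon)^{K/2}$ | Theorem 2 |

*Table 1: Iteration complexity with exact gradients.*

**Comparisons with prior results.** To our knowledge, these are the first superpolynomial average-case lower bounds for softmax PG. The bound of Li et al. grows faster, and it concerns a different regime: few actions and a long horizon. Ours needs no long horizon, no large state space and no tuning. It shows that the exponential advantage of natural PG is present on typical instances. It also shows that the $O(1/t)$ rate does not describe the first $K^{\Omega(K)}$ iterations on smooth problems.

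**Crux of the argument.** In each state the logits sum to zero. Lowering $K-1$ logits by a constant therefore raises the leading logit by order $K$, which shrinks the gradient in that state by $e^{-\Omega(K)}$. A state thus commits to an action while its value estimates are still those of a poor policy. Revising that choice takes exponential time.

### 1.2 Other related works

**Slow transients.** Mei et al. (2020b) and Mei and Osband (2026) study escape from a bad initialization in bandits. Laroche and Tachet des Combes (2022) show that PG is slow to unlearn a preference. Lattimore (2026) analyzes a diffusion model of stochastic PG on a designed bandit, where many bad arms amplify sampling noise until a wrong arm wins. His proof also uses conservation of the logit sum and a change of time. Our setting has neither noise nor a bad initialization.

**Random instances.** Random MDPs are standard benchmarks (Archibald et al., 1995; Bhatnagar et al., 2009). Christ and Yannakakis (2023) prove lower bounds for policy iteration that survive perturbation of designed instances.

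**Tools.** Conservation of the logit sum is well known and is central in Li et al. (2023). Monotone improvement for arbitrary stepsizes is due to Liu et al. (2024), and we reprove the form we need. The sudden concentration on one action resembles condensation in the models of Kingman (1978) and Bianconi and Barabási (2001), from which we borrow the term. Responding greedily to a historical average is the rule of fictitious play (Brown, 1951).

### 1.3 Paper organization

Section 2 fixes notation and Section 3 describes the random models. Section 4 states the key lemmas and derives both theorems from them. Section 5 discusses limitations. The appendices prove the lemmas.

## 2 Background

**MDPs.** Let $\mathcal S=\{1,\dots,n\}$, $H=1/(1-\gamma)$ and $L=\log K$. Action $a$ in state $s$ has a reward $r(s,a)\in[-2,2]$ and a vector $p(s,a)\in\mathbb R^n_{\ge0}$ of transition probabilities to $\mathcal S$. The remaining mass $1-\|p(s,a)\|_1$ goes to the terminal state. Gaussian rewards lie in $[-2,2]$ with probability $1-o(1)$.

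Value functions belong to $B=[-2H,2H]^n$, and $\|\cdot\|$ is the maximum norm. For $v\in\mathbb R^n$ put
$$q_v(s,a)=r(s,a)+\gamma\,p(s,a)\cdot v,\qquad \mathrm{gap}_v(s,a)=\max_bq_v(s,b)-q_v(s,a).$$
The Q-function of a policy $\pi$ is $Q^\pi=q_{V^\pi}$. Its advantage is $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)\in[-4H,4H]$. The Bellman equation gives, for every $v$,
$$V^\pi-v=(I-\gamma P^\pi)^{-1}\Big[\sum_a\pi(a|\cdot)\,q_v(\cdot,a)-v\Big].\tag{1}$$
Here $P^\pi$ is the transition matrix on $\mathcal S$. The inverse is entrywise at least $I$, and its row sums are at most $H$.

**Softmax PG.** The policy is $\pi^{(t)}(a|s)\propto\exp\theta^{(t)}(s,a)$, with $\theta^{(0)}=0$. Let $\mu$ be the initial distribution and $d^{(t)}_\mu$ the discounted state visitation distribution. Gradient ascent on $V^\pi(\mu)$ reads (Agarwal et al., 2021)
$$\theta^{(t+1)}(s,a)=\theta^{(t)}(s,a)+\beta_t(s)\,G_t(s,a),\qquad G_t(s,a)=\pi^{(t)}(a|s)A^{(t)}(s,a),\tag{2}$$
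where $\beta_t(s)=\eta_tHd^{(t)}_\mu(s)\in[\eta_-\mu(s),\eta_+H]$. We write $\langle F\rangle_{t,s}=\sum_a\pi^{(t)}(a|s)F(s,a)$.

**Constants.** The letters $c,C$ denote positive constants that may change from line to line. They never depend on $K$, on $t$ or on the sampled MDP. We always assume that $K$ is sufficiently large.

## 3 Construction of the random MDPs

**The Gaussian model** is the one in Theorem 1. Put $\rho_s=\max_ar(s,a)$ and $\bar p=\mathbb E\,p(s,a)$. We use a classical fact about normal extremes (Leadbetter et al., 1983):

**(EV)** There is a deterministic $b_K=1+O(L^{-1}\log L)$ with the following property. For each fixed $N$, the $N$ largest values of $2L(r(s,a)-b_K)$ converge jointly in law to the $N$ largest points of a Poisson process with intensity $e^{-x}dx$.

These limits are independent across states and have positive density on decreasing $N$-tuples. The transition vectors of the top actions remain i.i.d. uniform.

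**The smooth model** is given by $C^2$ maps $r_s$ and $p_s$ on $[0,1]^m$. They take values in $[-1,1]$ and in the sub-probability vectors, respectively. Put $q_v(s,x)=r_s(x)+\gamma p_s(x)\cdot v$, and let $V^\infty$ be the optimal value function of this continuous problem. We assume:

- **(A1) Nondegenerate optimum.** For each $s$, the function $q_{V^\infty}(s,\cdot)$ has a unique maximizer $x_s^\star$. It is interior and the Hessian there is negative definite.
- **(A2) Survival can be traded for reward.** For some state $s_0$ and some direction $e$, the derivative $\partial_ep_{s_0}(x^\star_{s_0})$ is nonzero and entrywise nonnegative.
- **(A3) No plateaus.** There are $C,\alpha>0$ with $\mathrm{vol}\{x:|q_v(s,x)-y|\le z\}\le Cz^\alpha$ for all $s$, $v\in B$, $y\in\mathbb R$ and $z>0$.

Assumption (A2) holds whenever some $p_s$ has a Jacobian of rank $n$ at $x_s^\star$. Assumption (A3) holds with $\alpha=1/2$ if the functions $q_v(s,\cdot)$ are uniformly strongly concave. In Remark 1 we have $x^\star=(1-\sqrt{1-\gamma^2})/\gamma\in(0,1)$, so all three assumptions hold.

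The finite MDP uses i.i.d. uniform points $x_{s,a}\in[0,1]^m$ as its actions.

**Regularity.** Define the average log-gap
$$\Phi_s(v)=\frac1K\sum_a\log\max\{\mathrm{gap}_v(s,a),K^{-1/4}\}.$$
We call an MDP *regular*, with constant $c_0>0$, if:

- **(R1)** $|A^\pi(s,a)|\ge K^{-1/c_0}$ for every deterministic policy $\pi$, every $s$ and every $a\ne\pi(s)$.
- **(R2)** For all $s$ and $v\in B$, at most $K^{1-c_0}$ actions have $\mathrm{gap}_v(s,a)<K^{-1/4}$, and $\Phi_s(v)\ge-1/c_0$.

**Lemma 1.** *In each model there is $c_0>0$ such that, with probability $1-o(1)$, the MDP is regular and the following hold for all $s$.*

*In the Gaussian model, $|r|\le2$ and $|\rho_s-1|\le L^{-1/2}$. At most $K^{1-1/65}$ actions have $|r(s,a)|>1/8$. Moreover,*
$$\frac1K\sum_ar(s,a)^2\le\frac1L,\qquad\Big|\frac1K\sum_ar(s,a)\Big|+\Big\|\frac1K\sum_ap(s,a)-\bar p\Big\|_1\le K^{-1/3}.$$

*In the smooth model, for all $v\in B$, $y\in\mathbb R$ and $z>0$,*
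$$\frac1K\#\{a:|q_v(s,a)-y|\le z\}\le Cz^\alpha+K^{-1/3},\tag{3}$$
$$\max_aq_v(s,a)\ge\max_xq_v(s,x)-CK^{-1/(2m)}.\tag{4}$$

From now on we work on the event of Lemma 1.

## 4 Analysis: proof outline

### 4.1 Preparation: clocks and averaged values

Define
$$u_t(s,a)=e^{-\theta^{(t)}(s,a)},\qquad Z_t(s)=\sum_a\frac1{u_t(s,a)},\qquad h_t(s)=\frac{\beta_t(s)}{Z_t(s)}.$$
The *clock* of state $s$ and, for $t\ge1$, its *averaged value function* are
$$w_t(s)=\sum_{k<t}h_k(s),\qquad\bar V_{t,s}=\frac1{w_t(s)}\sum_{k<t}h_k(s)V^{(k)}\in B .$$
Since $\sum_aG_t(s,a)=0$, the logits sum to zero. With the AM–GM inequality this gives
$$\prod_au_t(s,a)=1,\qquad Z_t(s)\ge K,\qquad h_t(s)\le C/K.\tag{5}$$
We call a time $t$ *condensed* if $Z_t(s)\ge K^2$ for all $s$.

### 4.2 A high-level picture

Up to a small error, $u_t(s,a)$ equals $\min_bu_t(s,b)$ plus $w_t(s)$ times the gap of $a$ under $\bar V_{t,s}$. The product constraint (5) then creates two stages.

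1. While the clock is small, the policy is spread over many actions, and the clock advances by roughly $1/K$ per step. The poor values of this stage enter $\bar V_{t,s}$ with constant total weight.
2. Once the clock passes a threshold, the product of the $K-1$ largest $u_t(s,a)$ is exponentially large. The remaining one is exponentially small, so $Z_t(s)$ is exponentially large and the clock nearly stops.

In the second stage the policy is nearly greedy for $\bar V_{t,s}$. The weight of the first stage in this average decays only as $1/w_t(s)\asymp t^{-1/K}$.

### 4.3 Proof outline

#### Step 1: an approximate closed form for the iterates

**Lemma 2.** *We have $V^{(t+1)}\ge V^{(t)}$ entrywise, and $\sum_t\sum_{s,a}G_t(s,a)^2\le C$.*

Consequently $\Delta_t$ is nonincreasing, $\bar V_{t,s}$ is nondecreasing in $t$, and $V^{(0)}\le\bar V_{t,s}\le V^{(t)}$.

**Lemma 3.** *Let $t\ge1$, $w=w_t(s)$ and $v=\bar V_{t,s}$. Then*
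$$u_t(s,a)=1-w\big[q_v(s,a)-v(s)\big]+\xi_t(s,a),\qquad0\le\xi_t(s,a)\le C\sqrt{w/K}.\tag{6}$$
*Hence*
$$w\,\mathrm{gap}_v(s,a)-C\sqrt{w/K}\le u_t(s,a)\le C(1+w).\tag{7}$$
*If $t$ is condensed, then*
$$\langle\mathrm{gap}_v\rangle_{t,s}\le CK^{-1/2}.\tag{8}$$

The error in (6) depends on the clock and not on $t$. The formula therefore stays accurate for exponentially many iterations.

#### Step 2: the speed of the clock

**Lemma 4.** *Fix $s$, $W\in[\frac12,K]$ and $\varphi\ge0$. Suppose that*
$$\log W+\Phi_s(\bar V_{t,s})\ge\varphi+1/L\quad\text{whenever }W\le w_t(s)\le W+K^{-1/2}.$$
*Then $w_t(s)\le W+K^{-1/2}$ for all $t\le e^{\varphi K}$.*

The main difficulty is that the product constraint could be absorbed by many moderately large logits instead of one huge logit. Condition (R1) rules this out for all but a negligible amount of clock time.

**Lemma 5.** *For all $s$ and $1\le t\le2K^{K/2}$,*
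$$c\,t^{1/K}\le1+w_t(s)\le C\,t^{1/K}.$$
*For $1\le t\le K^{K/2}$, the interval $[t,t+K^3]$ contains a condensed time.*

#### Step 3: freezing and thawing in the Gaussian model

Call an action *$\lambda$-myopic* at $s$ if $r(s,a)\ge\rho_s-\lambda/L$. For fixed $\lambda$, (EV) shows that the number of such actions is bounded in probability.

**Lemma 6.** *For every $\lambda>0$ there is a constant $\Lambda\ge\lambda$ with the following property. Suppose that, in every state, $\bar p$ lies in the convex hull of the transition vectors of the $\lambda$-myopic actions. Then there are a state $s$ and a time $t\ge e^{K/L}$ at which $\pi^{(t)}(\cdot|s)$ gives probability at least $1/2$ to $\Lambda$-myopic actions.*

**Lemma 7.** *For every $y>0$ there is a constant $C$ such that $\max_{s'}\bar V_{t,s}(s')>y/L$ for all $s$ and all $t\ge e^{CK/L}$.*

#### Step 4: proof of Theorem 1

Put $\rho=\max_s\rho_s=1+o(1)$. Every policy satisfies $V^\pi\le\rho H$.

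**Lower bound in (a).** The convex hull of $N$ uniform points contains $\bar p$ with probability tending to one as $N\to\infty$. By (EV), we can therefore fix $\lambda$ so that the hypothesis of Lemma 6 holds with probability at least $1-\delta/4$.

The number of $\Lambda$-myopic actions is bounded in probability. So there is $\chi>0$ such that, with probability at least $1-\delta/4$, all of them have $\|p(s,a)\|_1\le1-\chi$. At the state and time given by Lemma 6,
$$V^{(t)}(s)\le\rho+\gamma\rho H(1-\chi/2)=\rho H(1-\gamma\chi/2).$$

For any fixed $\chi'>0$, with probability $1-o(1)$ every state has an action with $r\ge1-\chi'$ and $\|p\|_1\ge1-\chi'$. Thus every entry of $V^\star$ tends to $H$ in probability. Outside an event of probability $\delta/2+o(1)$, we obtain $\Delta_t>\varepsilon_0:=\gamma H\chi/4$. Monotonicity gives $T(\varepsilon_0)>e^{K/L}$.

**Upper bound in (a).** Fix a new small $\chi>0$. By (EV), there is $\lambda$ such that the following holds with probability at least $1-\delta/4$: for all $s,s'$, some $\lambda$-myopic action at $s$ moves to $s'$ with probability at least $1-\chi$.

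Apply Lemma 7 with $y=\lambda/(\gamma\chi)$, and take a condensed time $t\in[e^{CK/L},e^{CK/L}+K^3]$. Fix $s$ and put $M=\max_{s'}\bar V_{t,s}(s')$. Then $\lambda/L\le\gamma\chi M$. All entries of $\bar V_{t,s}$ are at least $-\|V^{(0)}\|\ge-HK^{-1/3}$. Comparing in (8) with the action aimed at the maximizing $s'$ gives
$$\langle r\rangle_{t,s}+\gamma M\langle\|p\|_1\rangle_{t,s}\ge\rho_s-\lambda/L+\gamma(1-\chi)M-CK^{-1/3}.$$
Therefore
$$\big(\rho_s-\langle r\rangle_{t,s}\big)+\gamma M\big(1-\langle\|p\|_1\rangle_{t,s}\big)\le3\gamma\chi M .$$
Both terms on the left are nonnegative, and $M\le2H$. So in every state the mean reward is at least $\rho_s-6H\chi$ and the survival probability is at least $1-3\chi$. It follows that
$$V^{(t)}\ge\frac{1-o(1)-6H\chi}{1-\gamma(1-3\chi)}.$$
For small $\chi$ this exceeds $\rho H-\varepsilon$, so $T(\varepsilon)\le t$.

**Part (b).** Let $\Lambda$ be given by Lemma 6 for $\lambda=1$, and put $y=8(H(\Lambda+2)+2)/\gamma$. Consider the event that the following hold in every state $s$:

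1. The $n$ actions of highest reward are $1$-myopic. The convex hull of their transition vectors contains $\bar p$, and each moves to state $1$ with probability at most $3/4$.
2. The next action is $(\Lambda+1)$-myopic but not $\Lambda$-myopic. It moves to state $1$ with probability at least $y/(y+1)$.
3. If $s\ne1$, then $y\le L(\rho_1-\rho_s)\le y+1$.

The conditions on transitions have positive probability. For the first, take vectors near $\frac34\bar p+\frac14e_i$, $i=1,\dots,n$. By (EV), the whole event has probability bounded away from zero.

Put $D(s)=\rho_1-\rho_s$ and $U=\rho_1H\mathbf 1-D$. Since $\|p(s,a)\|_1=1$,
$$U(s)-q_U(s,a)=\big(\rho_s-r(s,a)\big)+\gamma\,p(s,a)\cdot D\ge0 .$$
This quantity is at most $(\Lambda+2)/L$ for the actions in item 2. It is at least $\gamma y/(4L)$ for every $\Lambda$-myopic action. By (1), at the state and time given by Lemma 6,
$$U(s)-V^\star(s)\le\frac{H(\Lambda+2)}L,\qquad U(s)-V^{(t)}(s)\ge\frac{\gamma y}{8L}.$$
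Hence $\Delta_t\ge2/L$, and $T(1/L)>e^{K/L}$. ∎

#### Step 5: proof of Theorem 2

Put $\sigma=K^{-1/(3m)}$. By (1) and (4), we have $0\le V^\infty-V^\star\le\sigma$. By (4) and (8), at every condensed time
$$\langle q_v\rangle_{t,s}\ge\max_xq_v(s,x)-\sigma,\qquad v=\bar V_{t,s}.\tag{9}$$
Let $J$ be the largest integer with $8^J\le1/\sigma$. Define
$$t_j=2^{jK},\qquad E_j=\|V^\infty-V^{(t_j)}\|.$$

**Lemma 8.** *For $0\le j\le J$ we have $c\,4^{-j}\le E_j\le C\,4^{-j}$.*

The exponent arises as follows. At time $t_j$ the averaged value is off by order $2^{-j}$. Its greedy action is off by the same order, and the loss is quadratic in this distance.

Since $\sigma=o(4^{-J})$, Lemma 8 gives $\Delta_{t_j}\asymp4^{-j}=t_j^{-2/K}$. Monotonicity extends this to all $1\le t\le t_J$. Finally, $2^J\ge\frac12K^{1/(9m)}$, so $t_J\ge K^{K/(10m)}$. ∎

## 5 Discussion

Exponential running time for softmax PG does not require an adversarial instance. In the models above it arises from two ordinary features: there are many actions, and the best action depends on values that change during training.

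The results are asymptotic in $K$, with $n$ and $\gamma$ fixed, and the constants are not optimized. They do not cover sampled gradients, regularization, or stepsizes that grow with $K$ or $t$. Theorem 1(b) gives constant probability, which suffices for an exponential expected running time. We do not know whether this probability tends to one as $n$ grows, at a suitably finer accuracy. The typical complexity with few actions and a long horizon also remains open.

## A Properties of the random MDPs (Lemma 1)

**Gaussian model.** The Gaussian tail bound gives $\mathbb P(|r|>2)\le2K^{-4}$ and $\mathbb P(|r|>1/8)\le2K^{-1/64}$. The listed properties follow from these bounds, from (EV), and from the inequalities of Markov and Chebyshev.

For (R1), let $\pi$ be deterministic and $a\ne\pi(s)$. Then $A^\pi(s,a)-r(s,a)$ is independent of $r(s,a)$, whose density is at most $\sqrt L$. So $|A^\pi(s,a)|<K^{-n-2}$ has probability at most $2\sqrt LK^{-n-2}$. A union bound over the at most $nK^{n+1}$ triples $(\pi,s,a)$ gives (R1).

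For (R2), note that the number of actions with $r(s,b)\ge1/2$ tends to infinity in probability. With probability $1-o(1)$, their transition vectors form a $\frac1{16H}$-net of the relevant simplex in $\ell_1$. Every action with $|r(s,a)|\le1/8$ then has
$$\mathrm{gap}_v(s,a)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14\qquad\text{for all }v\in B .$$
At most $K^{1-1/65}$ actions remain, and each contributes at least $-L/(4K)$ to $\Phi_s(v)$. This gives (R2).

**Smooth model.** We use the Vapnik–Chervonenkis (1971) theorem: over a class of fixed finite VC dimension, the empirical frequencies of $K$ i.i.d. points are uniformly within $K^{-1/3}$ of their probabilities, with probability $1-o(1)$. Apply it to slabs in $\mathbb R^{n+1}$ and the points $(r(s,a),p(s,a))$. Together with (A3), this gives (3).

With probability $1-o(1)$, the sampled actions of each state meet every cell of a grid of mesh about $K^{-1/(2m)}$. Since $q_v(s,\cdot)$ is Lipschitz uniformly in $v\in B$, this gives (4).

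Taking $y=\max_aq_v(s,a)$ in (3) gives the count in (R2), and also
$$\Phi_s(v)\ge-\int_{K^{-1/4}}^1\big(Cz^\alpha+K^{-1/3}\big)\frac{dz}z\ge-C .$$
Finally, for deterministic $\pi$ and $a\ne\pi(s)$, the point $x_{s,a}$ is independent of $V^\pi$. By (A3), $|A^\pi(s,a)|<K^{-(n+2)/\alpha}$ has probability at most $CK^{-n-2}$. A union bound gives (R1). ∎

## B The closed form (Lemmas 2 and 3)

**Proof of Lemma 2.** Fix $t$ and $s$, and abbreviate $G_a=G_t(s,a)$ and $\beta=\beta_t(s)$. We have $\sum_aG_a=0$, $|\beta G_a|\le C$ and $\beta\ge c$. By (2),
$$\sum_a\pi^{(t+1)}(a|s)A^{(t)}(s,a)=\frac{\sum_aG_a(e^{\beta G_a}-1)}{\sum_a\pi^{(t)}(a|s)e^{\beta G_a}}\ge c\sum_aG_a^2 .$$
Identity (1) with $v=V^{(t)}$ gives $V^{(t+1)}(s)-V^{(t)}(s)\ge c\sum_aG_a^2$. Sum over $t$ and $s$. ∎

**Proof of Lemma 3.** Suppress $(s,a)$. Since $u_k\pi^{(k)}=1/Z_k$, we have $u_k\beta_kG_k=h_kA^{(k)}$. For bounded $z$ we have $0\le e^{-z}-1+z\le Cz^2$. Hence
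$$u_{k+1}=u_ke^{-\beta_kG_k}=u_k-h_kA^{(k)}+\epsilon_k,\qquad0\le\epsilon_k\le Ch_k|G_k| .$$
The advantage is an affine function of the value vector, so $\sum_{k<t}h_kA^{(k)}=w[q_v(s,a)-v(s)]$. By Cauchy–Schwarz, (5) and Lemma 2,
$$\sum_{k<t}h_k|G_k|\le\Big(\sum_{k<t}h_k^2\Big)^{1/2}\Big(\sum_kG_k^2\Big)^{1/2}\le C\sqrt{w/K}.$$
This proves (6), and with it the upper bound in (7). For the lower bound, subtract (6) for a maximizer $b$ of $q_v(s,\cdot)$ and use $u_t(s,b)>0$.

If $t$ is condensed, then $\langle u_t\rangle_{t,s}=K/Z_t(s)\le1/K$. By (6), $u_t\ge1-4Hw$, so $w\ge c$. Averaging the lower bound in (7) and dividing by $w$ gives (8). ∎

## C The speed of the clock (Lemmas 4 and 5)

### C.1 Two large logits rarely coexist

Fix $s$, and put $\zeta=K^{-1/c_0}$ and $\kappa=\zeta^2K^{-4}$. Call $t$ *contested* if at least two actions have $u_t(s,a)<\kappa$. We claim that
$$\sum_{t\text{ contested}}h_t(s)\le CK^{-2}.\tag{10}$$

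At a contested time $Z_t(s)\ge1/\kappa$, so $h_t(s)\le C\kappa$. By Lemma 2, at most $CK^2/\zeta^2$ times satisfy $\max_{s',a}|G_t(s',a)|\ge\zeta/(4HK)$. The contested times among them contribute at most $CK^{-2}$.

Consider any other contested time $t$. Let $\hat\pi$ be the deterministic policy that picks a most likely action in each state. These actions have probability at least $1/K$, so $|A^{(t)}(s',\hat\pi(s'))|\le\zeta/(4H)$ for all $s'$. By (1), $\|V^{\hat\pi}-V^{(t)}\|\le\zeta/4$. Then (R1) gives $|A^{(t)}(s,a)|\ge\zeta/2$ for all $a\ne\hat\pi(s)$. Since $t$ is contested, some action satisfies
$$u_t(s,a)<\kappa\quad\text{and}\quad|A^{(t)}(s,a)|\ge\zeta/2.\tag{11}$$

Fix $a$. The sequences $Q^{(t)}(s,a)$ and $V^{(t)}(s)$ are bounded and nondecreasing. So time splits into at most $C/\zeta$ intervals, on each of which $A^{(t)}(s,a)$ varies by at most $\zeta/4$.

Take an interval that contains a time satisfying (11). On it the advantage has constant sign and magnitude at least $\zeta/4$. Thus $u_t(s,a)$ moves monotonically, with
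$$|u_{t+1}(s,a)-u_t(s,a)|\ge c\,h_t(s)\,|A^{(t)}(s,a)|\ge c\,\zeta\,h_t(s).$$
The steps that start below $\kappa$ lie in $[0,C\kappa]$ and do not overlap. Their total clock time is therefore at most $C\kappa/\zeta$. Summing over intervals and actions gives at most $CK\kappa/\zeta^2=CK^{-3}$. This proves (10).

### C.2 Proof of Lemma 4

Suppose $w_t(s)>W+K^{-1/2}$. Let $I$ be the set of $k<t$ with $W\le w_k(s)\le W+K^{-1/2}$. By (5) and (10),
$$\sum_{k\in I\text{ uncontested}}h_k(s)\ge K^{-1/2}-C/K\ge\tfrac12K^{-1/2}.\tag{12}$$

Let $k\in I$, $w=w_k(s)$ and $v=\bar V_{k,s}$. If $\mathrm{gap}_v(s,a)\ge K^{-1/4}$, then (7) and $w\ge1/2$ give
$$u_k(s,a)\ge(1-CK^{-1/4})\,w\,\mathrm{gap}_v(s,a).$$
By (R2) there are at most $K^{1-c_0}$ other actions. For them we use $\log\kappa\ge\log(wK^{-1/4})-CL$. Altogether,
$$\sum_a\log\max\{u_k(s,a),\kappa\}\ge K\big(\log W+\Phi_s(v)\big)-CK^{3/4}-CK^{1-c_0}L\ge\varphi K+\frac K{2L}.$$

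Suppose also that $k$ is uncontested. The sum above is positive, whereas $\sum_a\log u_k(s,a)=0$. So exactly one action $b$ has $u_k(s,b)<\kappa$, and the sum equals $\log(\kappa/u_k(s,b))\le\log Z_k(s)$. Hence $h_k(s)\le Ce^{-\varphi K-K/(2L)}$. Now (12) gives
$$t\ge cK^{-1/2}e^{\varphi K+K/(2L)}>e^{\varphi K}.\qquad∎$$

### C.3 Proof of Lemma 5

For the upper bound, apply Lemma 4 with $\varphi=(\log t)/K$ and $W=e^{1+1/c_0}t^{1/K}$. Its hypothesis follows from (R2).

For the lower bound, (5) and (7) give, for $k\le t$,
$$Z_k(s)\le K\max_au_k(s,a)^{K-1}\le K\big(C(1+w_t(s))\big)^{K-1}.$$
Therefore $w_t(s)\ge ctK^{-1}(C(1+w_t(s)))^{-(K-1)}$. Rearrange and take $K$-th roots.

Each time with $Z_k(s)<K^2$ advances the clock of $s$ by at least $cK^{-2}$. Up to time $2K^{K/2}$ every clock is at most $C\sqrt K$. So at most $CK^{5/2}$ of these times fail to be condensed, which proves the last claim. ∎

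## D Analysis of the Gaussian model (Lemmas 6 and 7)

We first record a consequence of (6). For each constant $y$ there is $C$ such that
$$\|\bar V_{t,s}\|\le y/L\quad\Longrightarrow\quad w_t(s)\le2\ \text{ and }\ \max_a\big|u_t(s,a)-1+w_t(s)r(s,a)\big|\le C/L.\tag{13}$$
Indeed, with $w=w_t(s)$, the maximum is at most $2yw/L+C\sqrt{w/K}$. Positivity of $u_t$ at the action with reward $\rho_s\ge0.9$ then forces $w\le2$. The conclusion of (13) also holds trivially at $t=0$.

### D.1 Proof of Lemma 6

**Values are small before the first state condenses.** Let $\tau$ be the first time at which $u_\tau(s,a)\le1/L$ for some pair $(s,a)$. It is finite because condensed times exist. We show by induction that
$$\|V^{(t)}\|\le5H/L\qquad\text{for all }t<\tau.\tag{14}$$

Let $t<\tau$ and assume (14) at all earlier times. Then (13) applies in every state. If $|r(s,a)|\le1/8$, it gives $u_t(s,a)\ge1/2$ and
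$$|1/u_t(s,a)-1|\le4|r(s,a)|+C/L .$$
For the other actions, $1/u_t(s,a)<L$. Using $Z_t(s)\ge K$ and Lemma 1,
$$|\langle r\rangle_{t,s}|\le\frac1K\Big|\sum_a\frac{r(s,a)}{u_t(s,a)}\Big|\le K^{-1/3}+\frac4L+\frac C{L^{3/2}}+2(L+1)K^{-1/65}\le\frac5L .$$
This proves (14) at time $t$.

Now fix a state $s$ in which some $u_\tau(s,a)\le1/L$. By (14), we may apply (13) at time $\tau$, which gives $w_\tau(s)\ge1/\rho_s-C/L$. Split the average defining $\bar V_{t,s}$ at time $\tau$. For $t\ge1$ and $y\ge1$ we obtain
$$w_t(s)\le\frac1{\rho_s}+\frac yL\quad\Longrightarrow\quad\|\bar V_{t,s}\|\le\frac{5H}L+2H\,\frac{(w_t(s)-w_\tau(s))_+}{w_t(s)}\le\frac{Cy}L.\tag{15}$$

**The average log-gap near zero.** Let $\|v\|\le L^{-1/2}$. The convex hull hypothesis gives
$$\max_bq_v(s,b)\ge\rho_s-\lambda/L+\gamma\,\bar p\cdot v .$$
Hence $\mathrm{gap}_v(s,a)\ge\rho_s(1-z_a)$, where
$$z_a=\frac{r(s,a)+\lambda/L+\gamma(p(s,a)-\bar p)\cdot v}{\rho_s}.$$
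By Lemma 1, the averages of $z_a$ and of $z_a^2$ over all actions are $O(1/L)$. If $|r(s,a)|\le1/8$, then $|z_a|\le1/2$ and $\log(1-z_a)\ge-z_a-z_a^2$. The other actions affect the average by $O(LK^{-1/65})$. So there is a constant $C_1$, depending on $\lambda$, with
$$\Phi_s(v)\ge\log\rho_s-C_1/L\qquad\text{for }\|v\|\le L^{-1/2}.\tag{16}$$

**The clock stalls.** Put $W=e^{(C_1+3)/L}/\rho_s$. By (15), as long as $w_t(s)\le W+K^{-1/2}$ we have $\|\bar V_{t,s}\|\le C/L$. For such $t$, (16) gives $\log W+\Phi_s(\bar V_{t,s})\ge3/L$. Lemma 4 with $\varphi=2/L$, followed by (15), shows that
$$\|\bar V_{t,s}\|\le C/L\qquad\text{for all }1\le t\le e^{2K/L}.$$

Take a condensed time $t\in[e^{K/L},e^{K/L}+K^3]$. For every $v$ we have $\rho_s-r(s,a)\le\mathrm{gap}_v(s,a)+2\|v\|$. So (8) gives $\langle\rho_s-r\rangle_{t,s}\le C/L$. Markov's inequality proves the lemma with $\Lambda=\max\{2C,\lambda\}$. ∎

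### D.2 Proof of Lemma 7

Suppose $\max_{s'}\bar V_{t,s}(s')\le y/L$. The vectors $\bar V_{k,s}$ are nondecreasing in $k$, with entries at least $-HK^{-1/3}$. Thus (13) applies at every $k\le t$. It gives $w_t(s)\le2$ and $\frac1K\sum_bu_k(s,b)\le1+C/L$. By (5) and AM–GM,
$$\frac1{u_k(s,a)}=\prod_{b\ne a}u_k(s,b)\le\Big(\frac{K(1+C/L)}{K-1}\Big)^{K-1}.$$
So $Z_k(s)\le e^{CK/L}$ for all $k\le t$, and $2\ge w_t(s)\ge c\,t\,e^{-CK/L}$. This is impossible for $t\ge e^{C'K/L}$ with a larger constant $C'$. ∎

## E Analysis of the smooth model (Lemma 8)

Define the loss $\ell(s,x)=V^\infty(s)-q_{V^\infty}(s,x)$. By (A1) and compactness, $\ell(s,x)\asymp|x-x_s^\star|^2$. By (1),
$$\langle\ell\rangle_{t,s}\le V^\infty(s)-V^{(t)}(s)\le H\max_{s'}\langle\ell\rangle_{t,s'}.\tag{17}$$
Put $R_{t,s}=V^\infty-\bar V_{t,s}\ge0$. For given $t$ and $s$, and $v=\bar V_{t,s}$, define
$$\psi(x)=q_v(s,x)-q_v(s,x_s^\star)=-\ell(s,x)-\gamma\big(p_s(x)-p_s(x_s^\star)\big)\cdot R_{t,s}.$$
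At condensed times, (9) says that $\langle\psi\rangle_{t,s}\ge\max\psi-\sigma$.

### E.1 Lower bound

While all logits lie in $[-1,1]$, every probability is at most $e^2/K$, so each logit moves by at most $C/K$ per step. The logits therefore stay in $[-1,1]$ for the first $c_1K$ steps, for some constant $c_1\in(0,1)$.

During these steps $h_k(s)\ge c/K$, and every action has probability at least $e^{-2}/K$. By (3), at least half of the actions in each state have $\ell\ge c$. By (17), every entry of $V^\infty-V^{(k)}$ is then at least $c$. Later steps contribute nonnegative terms to $R_{t,s}$, so
$$w_t(s)\,R_{t,s}(s')\ge c\qquad\text{for all }s,s'\text{ and }t\ge K .$$

Let $1\le j\le J$, let $s=s_0$, and take a condensed time $t\in[t_j,t_j+K^3]$. Lemma 5 gives $w_t(s)\le C2^j$, so every entry of $R_{t,s}$ is at least $c2^{-j}$. Put $g=\nabla\psi(x_s^\star)$. Then
$$g\cdot e=-\gamma\,\partial_ep_s(x_s^\star)\cdot R_{t,s},$$
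and (A2) gives $|g|\ge c2^{-j}$.

Both $g$ and the Hessian of $\psi$ are bounded, and $x_s^\star$ is interior. Evaluating $\psi$ at $x_s^\star$ plus a small constant multiple of $g$ shows that $\max\psi\ge c_2|g|^2$ for a constant $c_2>0$. On the other hand, for all $x$,
$$\psi(x)\le|g|\,|x-x_s^\star|+C|x-x_s^\star|^2\le\tfrac12c_2|g|^2+C\ell(s,x).$$
Averaging and using (9) gives
$$C\langle\ell\rangle_{t,s}\ge\tfrac12c_2|g|^2-\sigma\ge c4^{-j},$$
because $\sigma=o(4^{-J})$. By (17) and monotonicity, $E_j\ge c4^{-j}$. The case $j=0$ follows from $E_0\ge E_1$.

### E.2 Upper bound

By Lemma 5, $w_{t_j}(s)\le C2^j$ for $j\le J$. There is also a constant $j_1$ such that $w_{t_j}(s)\ge c2^j$ for $j_1\le j\le J$.

**A crude bound.** At a condensed time, $V^{(t)}\ge\bar V_{t,s}$ and (9) give
$$V^{(t)}(s)=\langle q_{V^{(t)}}\rangle_{t,s}\ge q_{\bar V_{t,s}}(s,x_s^\star)-\sigma\ge V^\infty(s)-\gamma\|R_{t,s}\|-\sigma .$$
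Let $l\ge j_1$ and $j+l<J$, and take a condensed time $t\in[t_{j+l},t_{j+l+1}]$. Splitting the average at $t_j$ gives
$$\|R_{t,s}\|\le E_j+4H\,\frac{w_{t_j}(s)}{w_t(s)}\le E_j+C2^{-l}.$$
Since $\sigma\le2^{-l}$, we get $E_{j+l+1}\le\gamma E_j+C2^{-l}$. Iterating $l$ times,
$$E_{l(l+1)}\le C(\gamma^l+2^{-l})\qquad\text{whenever }l\ge j_1\text{ and }l(l+1)\le J.\tag{18}$$

**A quadratic recursion.** Define
$$Y_j=2^{-j}\Big(1+\sum_{i=0}^j2^iE_i\Big).$$
Let $j_1\le j<J$ and take a condensed time $t\in[t_j,t_{j+1}]$. Splitting the average at $t_0,\dots,t_j$ gives $\|R_{t,s}\|\le CY_j$ for every $s$. Since $p_s$ is Lipschitz,
$$\psi\le-\ell+C\sqrt\ell\,\|R_{t,s}\|\le-\ell/2+CY_j^2 .$$
By (9), $\langle\psi\rangle_{t,s}\ge-\sigma$, and $\sigma\le4^{-j}\le Y_j^2$. Hence $\langle\ell\rangle_{t,s}\le CY_j^2$. By (17) and monotonicity, there is a constant $C_2$ with
$$E_{j+1}\le C_2Y_j^2,\qquad Y_{j+1}=\tfrac12Y_j+E_{j+1}\le\tfrac12Y_j(1+2C_2Y_j).\tag{19}$$

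**Conclusion.** For $i\le j$, monotonicity gives $Y_j\le C2^{i-j}+2E_i$. By (18), there is therefore a constant $j_2\ge j_1$, independent of $K$, with $Y_{j_2}\le1/(4C_2)$.

From $j_2$ onward, (19) gives $Y_{j+1}\le\frac34Y_j$. The product of the factors $1+2C_2Y_j$ is then bounded, so (19) improves to $Y_j\le C2^{-j}$. Hence $E_{j+1}\le C4^{-j}$ for $j_2\le j<J$. For $j\le j_2$ the bound follows from $E_j\le4H$. ∎
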